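# Inference about dimension across heterogeneous subpopulations when predictors may outnumber observations

Claude

*Autonomous unpublished manuscript*

**Summary.** General partial sliced inverse regression estimates a dimension reduction subspace, and tests its dimension, when the predictor covariance matrix varies between subpopulations. Its theory, due to Ni and Cook, keeps the number $p$ of predictors fixed as the sample size $n$ grows. We remove this restriction without assuming sparsity. The numbers of subpopulations and slices stay fixed, and we assume known bounds on cell probabilities, fourth moments and covariance eigenvalues. We give a dimension test with finite sample guarantees and a lower bound that applies to every test. The weakest detectable signal in a second or later direction has order $p^{1/2}/n$ when $p/n$ is below a constant. When $p/n\to\infty$ and $\log p\sim\log n$, it is $q^{\{1+o(1)\}\log n/\log(p/n)}$, where $q<1$ is an explicit function of the eigenvalue bounds. It does not tend to 0 when $p\ge n^{1+\epsilon}$, although with equal covariance matrices order $p^{1/2}/n$ suffices for all $p\le n^2$.

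**Keywords:** Chebyshev polynomial; Minimax testing; Partial sliced inverse regression; Sufficient dimension reduction

## 1. Introduction

Let $Y$ be a response, $X\in\mathbb R^p$ a vector of predictors and $W\in\{1,\dots,K\}$ a label that identifies a subpopulation. The *partial central subspace* of Chiaromonte *et al.* (2002) is the smallest subspace $\mathcal S$ for which
$$Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W),$$
where $P_{\mathcal S}$ denotes orthogonal projection. Its dimension is the number of linear combinations of $X$ that are needed to describe all $K$ regressions.

Chiaromonte *et al.* (2002) estimated this subspace by adapting sliced inverse regression (SIR) (Li, 1991), assuming a common predictor covariance matrix. Ni and Cook (2006) dispensed with that assumption in general partial SIR (GPSIR). Their main theorem gives a consistent estimator and a weighted $\chi^2$ limit for a test of dimension. Wen and Cook (2007) then obtained an asymptotically efficient version with a $\chi^2$ test. All these results keep $p$ fixed, and they suggest that unequal covariance matrices cost nothing in rate.

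In this paper we study the same problem for all $p\le n^2$, under the bounds on cell probabilities, moments and eigenvalues that are stated in Section 2. We find that heterogeneity costs nothing in rate while $p/n$ is below a constant, and that it is expensive for large $p/n$. With equal covariance matrices, directions of fixed strength can be counted consistently whenever $p=o(n^2)$. With unequal covariance matrices, this is possible for every fixed strength if and only if $p\le n^{1+o(1)}$. That range still includes designs in which every sample covariance matrix is singular, so that GPSIR is undefined.

Section 2 reviews GPSIR and related high dimensional work. The new estimator is constructed in Section 3 and its computation is described in Section 4. Section 5 contains the main theorem, together with a limiting null distribution for $p\to\infty$, $p=o(n)$, under a sixth-moment condition and a signal condition. Section 6 discusses what remains open. Proofs are in Appendix A.

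## 2. General partial sliced inverse regression and high dimensional predictors

### 2.1. General partial sliced inverse regression

We observe a random sample of size $n$ on $(X,Y,W)$, with $K\ge2$. Write $(X_w,Y_w)$ for a pair from subpopulation $w$, in which the response has been cut into $h_w\ge2$ fixed slices, and put $h=\sum_wh_w$. Let $J_w\in\mathbb R^{h_w}$ be the vector of slice indicators and define
$$\Sigma_w=\operatorname{var}(X_w),\qquad\delta_w=\operatorname{cov}(X_w,J_w),\qquad\zeta_w=\Sigma_w^{-1}\delta_w,\qquad\zeta=(\zeta_1,\dots,\zeta_K).$$
The target in theorem 1 of Ni and Cook (2006) is $\mathcal S_\xi=\operatorname{span}(\zeta)$, whose dimension is $d\le\min(p,h-K)$. It equals the partial central subspace when the linearity and coverage conditions of SIR hold in each subpopulation. Like that theorem, our guarantees concern $\mathcal S_\xi$ and need neither condition.

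Let $\lambda_1\ge\dots\ge\lambda_h$ be the eigenvalues of $\zeta^T\zeta$, so that $d\le m$ if and only if $\lambda_{m+1}=0$. Fix $\pi_0\in(0,1/h]$, $\kappa>1$ and $M_4\ge4$. Let $\mathcal P_p$ be the class of distributions such that, for every cell $(w,y)$ and every unit vector $u$,
$$\Pr(W=w,Y=y)\ge\pi_0,\qquad\kappa^{-1}I\le\Sigma_w\le I,\qquad E|u^T(X_w-EX_w)|^4\le M_4.\tag{1}$$
The upper bound $I$ fixes the scale of the predictors. Throughout, $c$, $C$ and their numbered versions are positive constants that depend only on $h_1,\dots,h_K,\pi_0,\kappa$ and $M_4$. Unnumbered constants may change between occurrences. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

GPSIR fits a matrix of rank $m$ to the sample version of $\zeta$ by weighted least squares. Under condition (1) the population weights are bounded above and below. The minimum population discrepancy therefore lies between $c\lambda_{m+1}$ and $C\lambda_{m+1}$, so $\lambda_{m+1}$ is the natural measure of signal for testing $d\le m$.

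### 2.2. High dimensional predictors

For a single population, Lin *et al.* (2018a) showed, under regularity conditions, that SIR is consistent exactly when $p/n\to0$. Lin *et al.* (2018b) studied detection of a first direction, and Qian *et al.* (2019) extended minimum discrepancy methods to large $p$ by assuming sparsity. Gao and Wang (2022) tested equality of two dense linear regressions when the combined sample size exceeds $p$.

The closest work in technique is that of Kong and Valiant (2018), who estimated the noise variance of one linear regression with $p>n$. We borrow their idea of replacing an inverse covariance matrix by a polynomial whose terms can be estimated without bias. Their error bound assumes predictors that are linear transforms of independent variables and contains a factor $k^{O(k)}$ at degree $k$. They also gave lower bounds at each fixed accuracy. Related higher order $U$-statistics have been analysed by Chang and Kuchibhotla (2026) and, through graph counting, by Liu *et al.* (2026). Lu (2026) studied minimax estimation of a linear functional in one regression with unknown covariance matrix and $p$ proportional to $n$.

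Lower bounds for such functionals do not settle our problem, because rank can often be found without inverting anything. For one population $\zeta_1$ and $\delta_1$ have the same rank. For two subpopulations with commuting covariance matrices, $\zeta$ has the rank of $(\Sigma_2\delta_1,\Sigma_1\delta_2)$. Our lower bound uses covariance matrices that do not commute.

## 3. Polynomial partial sliced inverse regression

Put $N=\lfloor\pi_0n/16\rfloor$ and let $\mathcal E$ be the event that every subpopulation supplies at least $8N$ observations. Chernoff's inequality gives $\Pr(\mathcal E^c)\le K\exp(-\pi_0n/8)$. On $\mathcal E^c$ we set the matrix estimates below to 0.

On $\mathcal E$, arrange the first $8N$ observations from subpopulation $w$ in pairs. Replace each pair by
$$\tilde X=(X-X')/\sqrt2,\qquad\tilde J=(J-J')/\sqrt2 .$$
Then $E(\tilde X\tilde X^T)=\Sigma_w$ and $E(\tilde X\tilde J^T)=\delta_w$. Divide the pairs into two halves and choose an integer $k\ge0$. Within a half, let $\hat\delta_w$ be the average of $\tilde X\tilde J^T$ over $N$ pairs. If $k\ge1$, form $k$ disjoint batches of size $\lfloor N/k\rfloor$ from the other pairs, and let $\hat\Sigma_{w1},\dots,\hat\Sigma_{wk}$ be the batch averages of $\tilde X\tilde X^T$.

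Let $T_{k+1}$ be the Chebyshev polynomial of degree $k+1$. Define $q$ and $g(x)=\sum_{j=0}^kg_jx^j$ by
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad1-xg(x)=\frac{T_{k+1}\{(\kappa+1-2\kappa x)/(\kappa-1)\}}{T_{k+1}\{(\kappa+1)/(\kappa-1)\}}.\tag{2}$$
With $(k)_j=k!/(k-j)!$, our estimate of $\zeta_w$ is
$$\hat\zeta_w=\hat g_w\hat\delta_w,\qquad\hat g_w=\sum_{j=0}^k\frac{g_j}{(k)_j}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\hat\Sigma_{wi_1}\cdots\hat\Sigma_{wi_j}.\tag{3}$$
The two halves give independent copies $\hat\zeta^{(1)}$ and $\hat\zeta^{(2)}$ of $\hat\zeta=(\hat\zeta_1,\dots,\hat\zeta_K)$, conditionally on $\mathcal E$.

Averaging over all orders of multiplication in equation (3) prevents the variance from acquiring a factorial in $k$. The next lemma shows that four moments are enough for this. Put $k_n=\lceil\log n/\log q^{-2}\rceil$ and $\bar p=\max(p,n^{1/2})$.

*Lemma 1.* Assume condition (1), and let $n\ge C$ and $0\le k\le k_n$. Conditionally on $\mathcal E$, we have $\|E\hat\zeta-\zeta\|_F\le Cq^k$, and each column of $\hat\zeta$ has covariance matrix at most $\tau^2I$, where
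$$\tau^2=\frac Cn\sum_{s=0}^k\Big(\frac{C_1\bar p}n\Big)^s.$$

## 4. Algorithm

For $p\le n^2$, we balance the two errors in lemma 1 by setting $a_+=4C_1q^{-2}$ and choosing
$$k=\begin{cases}k_n&\text{if }C_1\bar p/n\le1/2,\\[2pt]\lfloor\log(n/\sqrt p)/\log(a_+p/n)\rfloor&\text{otherwise.}\end{cases}\tag{4}$$

The products in equation (3) need not be enumerated. As in the colour coding method of Alon *et al.* (1995), we recurse over subsets $S$ of $\{1,\dots,k\}$:
$$Z_\emptyset=\hat\delta_w,\qquad Z_S=\frac1{|S|}\sum_{i\in S}\hat\Sigma_{wi}Z_{S\setminus\{i\}},\qquad\hat\zeta_w=\sum_Sg_{|S|}\binom k{|S|}^{-1}Z_S.$$
By induction, $Z_S$ is the average over all orderings of the batches in $S$, which proves the last identity. Multiplying directly by the data in each batch gives a cost of $O(2^knph)$ arithmetic operations. Since $k\le k_n$, this is polynomial in $n$ and $p$ for fixed $\kappa$.

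Given $d$, let $\hat\beta$ contain the first $d$ left singular vectors of $(\hat\zeta^{(1)}+\hat\zeta^{(2)})/2$. For inference about $d$ we use the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_h$ of
$$\hat\Gamma=\tfrac12\big(\hat\zeta^{(1)T}\hat\zeta^{(2)}+\hat\zeta^{(2)T}\hat\zeta^{(1)}\big).$$
As in high dimensional tests for means (Chen and Qin, 2010), using only products of independent copies removes the bias due to squared noise.

## 5. Inference about $d$

### 5.1. Finite sample inference and its limits

For $a>0$ and $p\le n^2$, define
$$r_a=\Big(\frac{\sqrt p}n\Big)^{\vartheta_a},\qquad\vartheta_a=\frac{\log q^{-2}}{\log\max(ap/n,\,q^{-2})}.$$
The exponent is 1 for small $p/n$ and decreases to 0 as $p/n$ grows. Given $\alpha\in(0,1)$, let
$$t=C_0r_{a_+}/\alpha,\qquad\hat d=\#\{j:\hat\lambda_j>t\}.$$
We reject the hypothesis $d\le m$ when $\hat d>m$.

*Theorem 1.* There are positive constants $a_-$, $c$, $C$, $C_0$ and $n_0$, depending only on $h_1,\dots,h_K,\pi_0,\kappa$ and $M_4$, such that the following statements hold for $n\ge n_0$ and $1\le p\le n^2$.

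(a) If $p\le cn$, then for every distribution in $\mathcal P_p$ with $d\ge1$,
$$E\|P_{\hat\beta}-P_{\mathcal S_\xi}\|^2\le\frac{Cp}{n\lambda_d}.$$

(b) For every distribution in $\mathcal P_p$,
$$\Pr\big[\#\{j:\lambda_j>4t\}\le\hat d\le d\big]\ge1-\alpha.$$

(c) If $1\le m<\min(p,h-K)$, then every test $\varphi$ satisfies
$$\sup_{d=m}E\varphi+\sup_{d=m+1,\ \lambda_{m+1}\ge cr_{a_-}}E(1-\varphi)\ge0.9,$$
where the suprema are over $\mathcal P_p$. This remains true if we also require the linearity and coverage conditions, normal predictors within each cell, and within-cell covariance matrices whose differences have rank at most 1.

(d) Suppose that the distribution is in $\mathcal P_p$ and $\Sigma_1=\dots=\Sigma_K$. Replace $\hat\zeta_w$ by $\hat\delta_w$ and take $t=C_0\sqrt p/(n\alpha)$. Then statement (b) holds with $4\kappa^2t$ in place of $4t$.

Part (a) extends the consistency statement of Ni and Cook (2006) to $p=o(n\lambda_d)$. Part (b) controls the level of all the dimension tests simultaneously, however weak the non-zero directions may be. Part (c) shows that the loss of power for large $p/n$ is unavoidable, even when the special conditions of SIR hold.

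To compare the two bounds, fix $m$ as in part (c). Let $\lambda^*$ be the infimum of those $\lambda$ for which some test of $d\le m$ against $\lambda_{m+1}\ge\lambda$ has worst case error probabilities over $\mathcal P_p$ that sum to at most $\frac12$. Theorem 1, with $\alpha=\frac14$, gives
$$cr_{a_-}\le\lambda^*\le Cr_{a_+}.\tag{5}$$
Substituting into inequality (5) gives Table 1.

**Table 1.** Weakest detectable signal under condition (1), as $n\to\infty$

| Number of predictors | $\lambda^*$ |
|---|---|
| $p\le cn$ | Between $c\sqrt p/n$ and $C\sqrt p/n$ |
| $p/n\to\infty$ and $\log p/\log n\to1$ | $q^{\{1+o(1)\}\log n/\log(p/n)}$ |
| $p=\lfloor n^{1+\epsilon}\rfloor$, with $\epsilon\in(0,1]$ fixed | Eventually between $cq^{1/\epsilon}$ and $Cq^{1/\epsilon}$ |

It also follows that $\lambda^*\to0$ if and only if $\limsup(\log p/\log n)\le1$. For $p>n^2$, the required lower bound is obtained by applying part (c) at the larger sample size $\lceil\sqrt p\,\rceil$. As an example, take $p=n^{1.1}$. Signals of order $n^{-0.45}$ are detectable with equal covariance matrices, whereas some signals of constant size are undetectable without that restriction.

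### 5.2. Asymptotic distribution of the test statistic

The threshold $t$ is conservative. When $p$ diverges more slowly than $n$, an asymptotically exact calibration is available. The counterpart of the GPSIR statistic is $\hat Q_m=\sum_{j>m}\hat\lambda_j$.

*Theorem 2.* Consider distributions in $\mathcal P_p$ with $p\to\infty$ and $p/n\to0$, for which $E|u^T(X_w-EX_w)|^6$ is bounded uniformly in $n$, $w$ and unit vectors $u$.

(a) Suppose that $d<h-K$ is fixed and, if $d>0$, that $n\lambda_d/\sqrt p\to\infty$. Then there are constants $\sigma_n$ of exact order $\sqrt p/n$ such that $\hat Q_d/\sigma_n\to N(0,1)$ in distribution.

(b) If $n\lambda_{m+1}/\sqrt p\to\infty$, then $\hat Q_m/\sum_{j>m}\lambda_j\to1$ in probability.

There is no need to estimate $\sigma_n$. Following Ibragimov and Müller (2010), divide the sample into a fixed number $\ell\ge2$ of equal parts. Compute $\hat Q_m$ in each part and form the one-sample $t$-statistic of these $\ell$ values. Under the conditions of part (a), with $m=d$, its limit is Student's distribution with $\ell-1$ degrees of freedom. Under those of part (b), it tends to $\infty$ in probability.

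## 6. Discussion

Equality of the covariance matrices has little bearing on rates in the classical theory, but it decides what can be learned about dimension when $p$ is much larger than $n$. Polynomial approximation permits inference beyond the range in which sample covariance matrices can be inverted. The lower bound shows that its approximation factor $q$ is intrinsic to the problem.

Several questions are not settled here. When $p/n$ is bounded but not small, inequality (5) places $\lambda^*$ between two powers of $n$ whose exponents need not agree. The procedure uses the bounds in condition (1), and our constants depend on $K$ and $h$. The limiting null distribution is proved only for $p=o(n)$. We have not optimized constants or studied numerical performance. For small $p$, pairing and splitting lose efficiency relative to the method of Wen and Cook (2007).

## Appendix A

### A.1. Proof of lemma 1

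We condition on $\mathcal E$, fix a subpopulation and drop the subscript $w$. We have $\|\tilde J\|\le1$ and $E|u^T\tilde X|^4\le2M_4$ for real unit vectors $u$. By Minkowski's inequality the moment bound also holds for complex unit vectors. Since $\delta^T\Sigma^{-1}\delta\le\operatorname{var}(J)$, we have $\|\delta\|_F\le1$ and $\|\zeta\|_F^2\le\kappa$.

*Bias.* Recall that $T_j\{(\omega+\omega^{-1})/2\}=(\omega^j+\omega^{-j})/2$. Since $(\kappa+1)/(\kappa-1)=(q+q^{-1})/2$, the Chebyshev denominator in equation (2) is at least $q^{-k-1}/2$. Thus $|1-xg(x)|\le2q^{k+1}$ on $[\kappa^{-1},1]$. Independence of the batches gives $E\hat\zeta=g(\Sigma)\Sigma\zeta$, which proves the bias bound.

*Expansion.* Let $\mathcal C$ be the ellipse of complex numbers $z$ for which
$$\frac{\kappa+1-2\kappa z}{\kappa-1}=\frac{\omega+\omega^{-1}}2,\qquad|\omega|=q^{-1/2}.$$
It surrounds $[\kappa^{-1},1]$, avoids 0 and does not depend on $k$. On $\mathcal C$ we have $|1-zg(z)|\le2$. Hence both $g(z)$ and $R=(zI-\Sigma)^{-1}$ are bounded there by $C$.

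Put $\Delta_i=\hat\Sigma_i-\Sigma$. Then $\hat g=g(\Sigma)+\sum_{s=1}^kH_s$, where
$$H_s=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{g(z)}{(k)_s}\sum_{i_1,\dots,i_s\ \mathrm{distinct}}R\Delta_{i_1}R\cdots\Delta_{i_s}R\,dz.\tag{6}$$
To verify this for a monomial $z^j$, enlarge the contour and expand $R$ in powers of $z^{-1}$. For each tuple the integral becomes the sum of $\Sigma^{b_0}\Delta_{i_1}\Sigma^{b_1}\cdots\Delta_{i_s}\Sigma^{b_s}$ over $b_0+\dots+b_s=j-s$. These are the terms obtained by expanding equation (3).

Products that involve different sets of batches are uncorrelated. In particular, the $H_s$ are centred and mutually uncorrelated. We shall show that, for unit vectors $u$ and $v$,
$$E(u^TH_sv)^2\le v_s:=C^s\bar p^{\,s-1}n^{-s}.\tag{7}$$
Let $D_1,\dots,D_s$ be independent copies of $D=\tilde X\tilde X^T-\Sigma$. For fixed $z\in\mathcal C$,
$$E\Big|\frac1{(k)_s}\sum u^TR\Delta_{i_1}R\cdots\Delta_{i_s}Rv\Big|^2=\frac1{(k)_s\lfloor N/k\rfloor^s}\sum_\sigma I_\sigma,\tag{8}$$
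where $\sigma$ ranges over permutations of $\{1,\dots,s\}$ and
$$I_\sigma=E\big\{(u^TRD_1R\cdots D_sRv)\,\overline{(u^TRD_{\sigma(1)}R\cdots D_{\sigma(s)}Rv)}\big\}.$$

*Bound for one permutation.* Consider the tensor $\mathcal T=E(D\otimes D)=E\tilde X^{\otimes4}-\Sigma\otimes\Sigma$. If $f$ of its four indices are contracted with unit vectors $u_1,\dots,u_f$, the result has Frobenius norm at most
$$C\bar p^{\,1-f/4}.\tag{9}$$
For $\Sigma\otimes\Sigma$ this follows from $\|\Sigma\|\le1$. For the other term, let $\tilde X'$ be an independent copy of $\tilde X$. The squared norm is at most
$$E\Big\{|\tilde X^T\tilde X'|^{4-f}\prod_{i\le f}|u_i^T\tilde X|\,|u_i^T\tilde X'|\Big\}\le Cp^{(4-f)/2},$$
by Hölder's inequality and $E(\tilde X^T\tilde X')^4\le(2M_4p)^2$.

The number $I_\sigma$ is a contraction of $s$ copies of $\mathcal T$, placed at vertices $1,\dots,s$. The vertices are joined along the two paths $(1,\dots,s)$ and $(\sigma(1),\dots,\sigma(s))$. Each edge carries a matrix of norm at most $C$, and the four ends carry vectors of norm at most $C$. Absorb the end vectors into their vertices. If vertex $i$ absorbs $f_i$ of them, then $\sum_if_i=4$.

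Now perform the contraction in the order $1,\dots,s$. At step $i$, the tensor at $i$ maps the indices joined to earlier vertices to those joined to later vertices, and the identity acts on all other open indices. Therefore $|I_\sigma|$ is at most $C^s$ times the product of the operator norms of these maps. By bound (9), the norm at vertex $i$ is at most $C\bar p^{\,1-f_i/4}$.

Suppose that $i\notin\{1,s\}$ is the value of an interior local maximum or minimum of the sequence $\sigma$. Then $f_i=0$, and the four indices at $i$ split into one and three. The operator norm is then at most $C\bar p^{\,3/4}$, by the case $f=1$ of bound (9). If $\sigma$ has $b$ interior local extrema, it follows that
$$|I_\sigma|\le C^s\bar p^{\,s-1-(b-2)_+/4}.$$

*Sum over permutations.* A permutation with $b$ interior extrema can be cut into $b+1$ monotone runs of alternating direction. It is determined by the first direction and by the run to which each value belongs. There are therefore at most $2(b+1)^s$ such permutations. Since $s\le k_n$ and $\bar p\ge n^{1/2}$, we have $\bar p^{-1/4}\le\exp(-cs)$. Consequently
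$$\sum_\sigma|I_\sigma|\le2C^s\bar p^{\,s-1}\Big[\sum_{b\ge0}(b+1)\exp\{-c(b-2)_+\}\Big]^s\le C^s\bar p^{\,s-1}.$$
Also $(k)_s\ge(k/\mathrm e)^s$ and $\lfloor N/k\rfloor\ge N/(2k)$, so the denominator on the right of equation (8) is at least $(cn)^s$. Minkowski's integral inequality in equation (6) now proves inequality (7).

*Variance.* A column $\hat\delta_y$ is independent of $\hat g$ and has covariance matrix at most $I/N$. Summing inequality (7) over a basis of vectors $v$ gives $E\|\hat g^Tu\|^2\le C+p\sum_sv_s$. Thus
$$\operatorname{var}(u^T\hat g\hat\delta_y)\le\sum_{s=1}^kv_s+\frac1N\Big(C+p\sum_{s=1}^kv_s\Big)\le\tau^2.\tag{10}$$
This proves the lemma. ∎

### A.2. Proof of theorem 1, parts (a), (b) and (d)

Write $F_i=\hat\zeta^{(i)}-\zeta$, $\bar F=(F_1+F_2)/2$, $Z=(F_1^TF_2+F_2^TF_1)/2$ and $\Pi=P_{\mathcal S_\xi}$. For every $v\in\mathbb R^h$,
$$v^T\hat\Gamma v=\|\zeta v\|^2+2(\zeta v)^T\Pi\bar Fv+v^TZv.\tag{11}$$
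For $\epsilon\in(0,1)$, put $\Upsilon_\epsilon=\epsilon^{-1}\|\Pi\bar F\|^2+\|Z\|$. Then
$$(1-\epsilon)\zeta^T\zeta-\Upsilon_\epsilon I\le\hat\Gamma\le(1+\epsilon)\zeta^T\zeta+\Upsilon_\epsilon I.\tag{12}$$

Condition on $\mathcal E$ and let $b=\|E\hat\zeta-\zeta\|_F$. Since $\Pi$ has rank at most $h$ and the two halves are independent, lemma 1 gives
$$E\|\Pi\bar F\|_F^2\le b^2+h^2\tau^2,\qquad E\|F_1^TF_2\|_F^2\le b^4+2hb^2\tau^2+h^2p\tau^4.$$
On $\mathcal E^c$ we have $F_i=-\zeta$, which is bounded. Hence, unconditionally,
$$E\Upsilon_{1/2}\le C(q^{2k}+\sqrt p\,\tau^2).\tag{13}$$

In the first case of rule (4), $q^{2k}\le1/n$ and $\tau^2\le C/n$. Bound (13) is then at most $C\sqrt p/n\le Cr_{a_+}$. In the second case $\bar p=p$ for $n\ge n_0$, and $4C_1p/n>2$. Then $k\le k_n$ and
$$\sqrt p\,\tau^2\le C\frac{\sqrt p}n\Big(\frac{4C_1p}n\Big)^k=Cq^{2k}\frac{\sqrt p}n\Big(\frac{a_+p}n\Big)^k\le Cq^{2k}\le Cq^{-2}r_{a_+}.$$
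For large enough $C_0$, Markov's inequality gives $\Upsilon_{1/2}\le t$ with probability at least $1-\alpha$. On this event, inequality (12) yields
$$\lambda_j/2-t\le\hat\lambda_j\le3\lambda_j/2+t$$
for every $j$. This proves part (b).

For part (d), apply the same argument to $\delta=(\delta_1,\dots,\delta_K)$, with $b=0$ and $\tau^2=1/N$. Since $\delta=\Sigma_1\zeta$, its rank is $d$ and $\delta^T\delta\ge\kappa^{-2}\zeta^T\zeta$.

For part (a), the first case of rule (4) applies, so $E\|\bar F\|_F^2\le Cp/n$. The definition of $\hat\beta$ gives $\|(I-P_{\hat\beta})(\zeta+\bar F)\|\le\|\bar F\|$. Therefore
$$\lambda_d^{1/2}\|P_{\hat\beta}-\Pi\|\le\|(I-P_{\hat\beta})\zeta\|\le2\|\bar F\|,$$
which completes the proof. ∎

### A.3. Proof of theorem 1, part (c)

We construct priors on the two hypotheses under which the data have almost the same distribution.

*Step 1: a family of models.* Make all $h$ cells equally probable. We give the test $n$ observations from every cell, which can only help it because the original sample can be generated from these data.

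Since $2\le m+1\le h-K$, there are orthonormal vectors $\omega_1,\dots,\omega_{m+1}\in\mathbb R^h$, each with zero sum and supported on the cells of one subpopulation $w(j)$, such that $w(1)=1$ and $w(2)=2$. Let
$$X\mid(W=w,Y=y)\sim N\Big(\sum_j\omega_{j,wy}\mu_j,\ \Psi_w\Big).$$
Then
$$\Sigma_w=\Psi_w+h_w^{-1}\sum_{j:w(j)=w}\mu_j\mu_j^T,\qquad\zeta=\sum_j\beta_j\omega_j^T,\qquad\beta_j=h_{w(j)}^{-1}\Sigma_{w(j)}^{-1}\mu_j.$$
The non-zero $\lambda_j$ are thus the non-zero squared singular values of $(\beta_1,\dots,\beta_{m+1})$.

Within subpopulation $w$, the log-odds of the slices are linear in $X$, with coefficient vectors that span $\operatorname{span}(\zeta_w)$. Moreover, $X_w$ is a linear function of $\zeta_w^TX_w$ plus a centred normal vector that is independent of $(\zeta_w^TX_w,Y_w)$. The coverage and linearity conditions therefore hold.

Fix $\eta>0$ with $\eta^2\le\min\{(1-\kappa^{-1})/8,\,1/(4h)\}$. If $\Sigma_w\le I$ and every $\|\mu_j\|\le2\eta$, then the cell means have length at most 1. The fourth moment in condition (1) is then at most $3+1$.

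Put $\psi=(1+\kappa^{-1})/2$. To *reserve* an index $j$ means to assign it a coordinate of $X$ which, within each cell, has variance $\psi$ and is independent of the other coordinates. We take $\mu_j$ to be $\eta$ times that coordinate vector and make every other $\mu_{j'}$ vanish there. Then $\|\beta_j\|\ge\eta/h$, and $\beta_j$ is orthogonal to the other $\beta_{j'}$. Reserved coordinates have the same distribution under both hypotheses, and we omit them from the data.

*Step 2: the bound $\sqrt p/n$.* This step is the standard argument for a normal mean (Ingster and Suslina, 2003). Reserve $j=2,\dots,m+1$, which leaves $p_1=p-m\ge p/h$ coordinates, and take $\Psi_w=\psi I$. Under the null hypothesis let $\mu_1=0$. Under the alternative draw $\mu_1$ uniformly from $\{\pm\rho/\sqrt{p_1}\}^{p_1}$.

The second moment of the likelihood ratio is
$$\cosh^{p_1}\{n\rho^2/(\psi p_1)\}\le\exp\{n^2\rho^4/(2\psi^2p_1)\}.$$
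Take $\rho^2=c\sqrt{p_1}/n\le\eta^2$ with $c$ small. The total variation distance is then at most $0.1$, and $\lambda_{m+1}\ge\rho^2/h^2$ under the alternative. This proves part (c) whenever $a_-p/n\le q^{-2}$.

For the remaining case, reserve only $j=3,\dots,m+1$ and put
$$p_1=p-m+1,\qquad L=hn,\qquad\gamma=L/p_1.$$
By taking $a_-$ small, we may assume that $p_1\ge p/2$ and that $\gamma$ is below any prescribed constant.

*Step 3: two nearly identical tridiagonal matrices.* Tridiagonal examples are familiar from lower bounds for iterative methods (Nesterov, 2004). In the rest of this proof $k$ denotes an integer with $2\le k\le L/2$, to be chosen in step 7. No constant depends on it. Set
$$x_-=\kappa^{-1}+\gamma^{1/4},\qquad x_+=1-\gamma^{1/4},\qquad\nu=\frac{x_+-x_-}4,\qquad\tilde q=\frac{\sqrt{x_+}-\sqrt{x_-}}{\sqrt{x_+}+\sqrt{x_-}}.$$
For small $\gamma$ we have $\nu\ge\eta^2$ and $q/2\le\tilde q\le q$.

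Let $A$ be the $k\times k$ tridiagonal matrix with diagonal entries $(x_-+x_+)/2$ and off-diagonal entries $-\nu$. Put $A'=A+\nu e_ke_k^T$, where $e_j$ denotes a coordinate vector. The quadratic forms of $A-x_-I$ and $x_+I-A$ are $\nu\{v_1^2+v_k^2+\sum_i(v_i\mp v_{i+1})^2\}$. Hence
$$x_-I\le A\le A'\le x_+I-\nu e_1e_1^T.\tag{14}$$

We have $A\,(A^{-1}e_1,\,A'^{-1}e_1)=(e_1,\,e_1-\chi e_k)$, where the cofactor formula gives $\chi=\nu^k/\det A'$. The recursion for tridiagonal determinants and the rank 1 update formula give
$$\det A=(\nu/\tilde q)^k\sum_{j=0}^k\tilde q^{2j},\qquad\det A\le\det A'\le(1+\kappa)\det A.$$
Thus $c\tilde q^k\le\chi\le1$. Since $\|A\|\le1$, the smaller singular value satisfies
$$\sigma_{\min}(A^{-1}e_1,\,A'^{-1}e_1)\ge c\tilde q^k.\tag{15}$$

Define $B_2=\operatorname{diag}(A,A')$, and $B_w=\operatorname{diag}(A,A)$ for $w\ne2$. In $\mathbb R^{2k}$, let $u_0=e_1$ and $u_1=e_{k+1}$. Starting at coordinate 1, a product of copies of $A$ and $A'$ needs at least $2k-1$ factors to reach coordinate $k$, use the altered diagonal entry and return. Therefore, for all $w_1,\dots,w_j$,
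$$u_0^TB_{w_1}\cdots B_{w_j}u_0=u_1^TB_{w_1}\cdots B_{w_j}u_1\qquad(j\le2k-2).\tag{16}$$

*Step 4: the two hypotheses.* Put $\Lambda_w=B_w^{-1}-I>0$. Under hypothesis $i\in\{0,1\}$, and for a $p_1\times2k$ matrix $V$, let
$$\theta_w=\eta B_w^{-1}u_i,\qquad\Psi_w=(I+V\Lambda_wV^T)^{-1},$$
and take $\mu_w=\Psi_wV\theta_w$ for $w=1,2$. For every $V$, inequality (14) gives
$$\|\mu_w\|^2\le\theta_w^TV^T\Psi_wV\theta_w\le\theta_w^T\Lambda_w^{-1}\theta_w\le\kappa\eta^2u_i^T(I-B_w)^{-1}u_i\le\kappa\eta^2/\nu\le\kappa.\tag{17}$$

Call $V$ *good* if $\|V^TV-I\|\le C_2\gamma^{1/2}$, where $C_2$ is fixed in step 5. A good $V$ is within $C\gamma^{1/2}$ of $U=V(V^TV)^{-1/2}$. On the orthogonal complement of $\operatorname{span}(V)$, $\Sigma_w$ is the identity. In the basis $U$ of $\operatorname{span}(V)$, it is within $C\gamma^{1/2}\le\gamma^{1/4}$ of $B_w+h_w^{-1}\eta^2u_iu_i^T$ for $w\le2$, and of $B_w$ for $w>2$. Also $\|\mu_w-\eta Uu_i\|\le C\gamma^{1/2}\le\eta$. By inequality (14), condition (1) holds. The difference $\Psi_1-\Psi_2$ has rank 1, and $\Psi_w=\Psi_1$ for $w>2$.

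The Sherman–Morrison formula gives
$$\beta_w=\frac{V\theta_w}{h_w+\mu_w^TV\theta_w}\qquad(w=1,2),$$
with denominators in $[h_w,C]$. Let $V$ be good. Under hypothesis 0 we have $\theta_1=\theta_2\ne0$, so $d=m$. Under hypothesis 1, inequality (15) gives
$$d=m+1,\qquad\lambda_{m+1}\ge c\tilde q^{2k}.\tag{18}$$

*Step 5: the priors.* Let $\mathbb X$ be the $L\times p_1$ data matrix, with rows $x_l^T$. Let $w_l$ be the subpopulation of row $l$, and let $z_l$ be the entry of $\omega_1+\omega_2$ at its cell. Then $\|z\|^2=2n$. Under hypothesis $i$, give $(V,\mathbb X)$ the joint density proportional to
$$\exp\Big\{-\frac{p_1}2\|V\|_F^2-\frac12\|\mathbb X\|_F^2+\sum_l\Big(z_l\theta_{w_l}^TV^Tx_l-\frac12x_l^TV\Lambda_{w_l}V^Tx_l\Big)\Big\}.$$
This function is integrable, because each summand is bounded above. Given $V$, the rows are independent and follow the model of step 4. The marginal distribution of $V$ is therefore a prior for that model.

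Write $G=\mathbb X\mathbb X^T/p_1$, $\mathbb G=G\otimes I_{2k}$ and $\Lambda=\operatorname{diag}(\Lambda_{w_l})$. Let $\Theta_i$ be the vector that stacks the $z_l\theta_{w_l}$. If $V$ had independent $N(0,1/p_1)$ entries, the stacked vectors $V^Tx_l$ would be $N(0,\mathbb G)$. Integrating out $V$ thus shows that the density of $\mathbb X$, relative to the standard normal density, is proportional to
$$\det(\Lambda^{-1}+\mathbb G)^{-1/2}\exp\{f_i(G)/2\},\qquad f_i(G)=\Theta_i^T(\mathbb G^{-1}+\Lambda)^{-1}\Theta_i.\tag{19}$$
In particular, $G$ is sufficient for distinguishing the two mixtures.

We next show that $G$ and $V^TV$ are close to identity matrices. For $r\ge s$, the singular values of an $r\times s$ standard normal matrix lie within $\sqrt s+x$ of $\sqrt r$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). By the inequality of Anderson (1955), the upper bound also holds for a centred normal matrix whose vectorization has covariance matrix at most $I$. We use these facts with $x=\sqrt L$.

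Given any $V$ of full column rank, we can write $\mathbb X\mathbb X^T=\mathbb Z\mathbb Z^T+(\mathbb XU)(\mathbb XU)^T$, where $\mathbb Z$ is an $L\times(p_1-2k)$ standard normal matrix. The rows of $\mathbb XU$ are independent, with covariance matrices at most $I$ and means bounded by inequality (17). So, with probability at least $1-C\exp(-L/2)$, we have $\|\mathbb XU\|^2\le CL$ and
$$G\in\mathcal G:=\{G=G^T:\|G-I\|<C_3\gamma^{1/2}\}.$$
For small $\gamma$, every $G\in\mathcal G$ satisfies $I/2\le G\le2I$.

Now condition on $\mathbb X$, with $G\in\mathcal G$. The coordinates $V_\perp$ of $V$ orthogonal to the rows of $\mathbb X$ form a $(p_1-L)\times2k$ matrix of independent $N(0,1/p_1)$ variables. The stacked rows of $\Xi=\mathbb XV$ are normal, with covariance matrix $(\mathbb G^{-1}+\Lambda)^{-1}\le2I$ and mean of length at most $2\|\Theta_i\|\le C\sqrt L$. Since
$$V^TV=V_\perp^TV_\perp+\Xi^TG^{-1}\Xi/p_1,$$
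we can choose $C_2$ so that $V$ is good with probability at least $1-C\exp(-L/2)$ under each prior.

*Step 6: distance between the mixtures.* We use the following form of the logarithmic Sobolev inequality (Bobkov and Ledoux (2000), proposition 3.1). Let $P_0$ and $P_1$ have densities proportional to $\exp(-\mathcal U)$ and $\exp(-\mathcal U+f)$ on an open convex set, with $f$ smooth and $\nabla^2\mathcal U\ge\varrho I$. Then their Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_1\|P_0)\le\sup\|\nabla f\|^2/(2\varrho).$$

Take $P_i$ to be the distribution of $G$ under mixture $i$, conditioned on $\mathcal G$. By expression (19) and the Wishart density, $f=(f_1-f_0)/2$ and
$$\mathcal U(G)=-\frac{p_1-L-1}2\log\det G+\frac{p_1}2\operatorname{tr}G+\frac12\log\det(\Lambda^{-1}+\mathbb G)-\frac12f_0(G).$$
Consider second derivatives in a symmetric direction of Frobenius norm 1. The first term contributes at least $(p_1-L-1)/8$, the second contributes 0 and the third contributes at least $-4k$. The last term is convex, because
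$$(\mathbb G^{-1}+\Lambda)^{-1}=\Lambda^{-1}-\Lambda^{-1}(\Lambda^{-1}+\mathbb G)^{-1}\Lambda^{-1}$$
and matrix inversion is convex. We may therefore take $\varrho=p_1/10$.

To bound the gradient, put $H=G^{-1}-I$, $\mathbb H=H\otimes I_{2k}$ and $B=\operatorname{diag}(B_{w_l})$. Then $\|H\|\le2C_3\gamma^{1/2}\le1/4$ and $\|B\|\le1$. Also $\mathbb G^{-1}+\Lambda=B^{-1}+\mathbb H$ and $\Theta_i=\eta B^{-1}(z\otimes u_i)$. A Neumann series gives
$$f_i(G)=\Theta_i^TB\Theta_i-\eta^2\sum_{j\ge0}(-1)^j(z\otimes u_i)^T\mathbb H(B\mathbb H)^j(z\otimes u_i).$$
The first term does not depend on $G$. The quadratic form in the $j$th summand equals
$$\sum_{l_0,\dots,l_{j+1}}z_{l_0}H_{l_0l_1}\cdots H_{l_jl_{j+1}}z_{l_{j+1}}\;u_i^TB_{w_{l_1}}\cdots B_{w_{l_j}}u_i.$$
By equation (16), the terms with $j\le2k-2$ cancel in $f_1-f_0$.

The derivative of $H$ in a direction of Frobenius norm 1 has operator norm at most 4. Differentiating the remaining terms in their matrix form gives
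$$\|\nabla(f_1-f_0)\|_F\le Cn\sum_{j\ge2k-1}(j+1)\|H\|^j\le Cn(4C_3\gamma^{1/2})^{2k-1}.$$
With $C_4=16C_3^2$, we conclude that
$$\mathrm{KL}(P_1\|P_0)\le C\frac{n^2}p(C_4\gamma)^{2k-1}.\tag{20}$$

*Step 7: conclusion.* Choose
$$k=2+\Big\lceil\frac{\log(n/\sqrt p)}{\log\{1/(C_4\gamma)\}}\Big\rceil.$$
Then $k\le3+\log n\le L/2$, and bound (20) is at most $C\gamma^3$. Apply Pinsker's inequality, and allow for the events that $G\notin\mathcal G$ or that $V$ is not good. The two worst case error probabilities of any test sum to at least
$$1-C\gamma^{3/2}-C\exp(-L/2)\ge0.9.$$

It remains to evaluate the separation (18). We have $\log\tilde q^{-2}\le(1+C\gamma^{1/4})\log q^{-2}$. Since $\gamma^{1/4}\log\gamma\to0$ as $\gamma\to0$ and $\gamma\le2hn/p$, a small enough $a_-$ gives
$$\frac{\log\tilde q^{-2}}{\log\{1/(C_4\gamma)\}}\le\frac{\log q^{-2}}{\log\{1/(C_4\gamma)\}-1}\le\vartheta_{a_-}.$$
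Thus $\tilde q^{2k}\ge\tilde q^6r_{a_-}\ge cr_{a_-}$, as required. ∎

### A.4. Proof of theorem 2

We may condition on $\mathcal E$. For large $n$ the first case of rule (4) applies. The bounds in Section A.2 then give
$$b=O(n^{-1/2}),\qquad\|\Pi\bar F\|^2=O_p(1/n),\qquad\|Z\|=O_p(\sqrt p/n).$$
Part (b) follows from inequality (12), since $\epsilon$ is arbitrary. We turn to part (a).

*Reduction to an inner product.* Let $V_0$ be an orthonormal basis of the null space of $\zeta$. The variational formula for the sum of the smallest eigenvalues gives $\hat Q_d\le\operatorname{tr}(V_0^TZV_0)$, with equality if $d=0$.

If $d>0$, write a unit vector as $v=v_0+v_1$, where $v_0$ is in the null space and $v_1$ is orthogonal to it. With probability tending to 1 we have $\|Z\|\le\lambda_d/8$, and equation (11) then gives
$$v^T\hat\Gamma v\ge\frac{\lambda_d}4\|v_1\|^2+v_0^TZv_0-2\|\Pi\bar F\|^2-\frac{8\|Z\|^2}{\lambda_d}.$$
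The last two terms are $o_p(\sqrt p/n)$. The first two define a block diagonal form whose $h-d$ smallest eigenvalues are those of $V_0^TZV_0$. Hence
$$\hat Q_d=\operatorname{tr}(V_0^TF_1^TF_2V_0)+o_p(\sqrt p/n).$$

Let $\Phi_i$ be the linear part of $\hat\zeta^{(i)}$. In the notation of Section A.1, its block for a subpopulation is $g(\Sigma)(\hat\delta-\delta)+H_1\delta$. The calculation leading to inequality (10) bounds the covariance matrix of each column of $\hat\zeta^{(i)}-E\hat\zeta^{(i)}-\Phi_i$ by
$$\Big(\sum_{s\ge2}v_s+\frac pN\sum_{s\ge1}v_s\Big)I=o(1/n)I.$$
Put $\phi_i=\operatorname{vec}(\Phi_iV_0)$. Independence of the halves now gives
$$\hat Q_d=\phi_1^T\phi_2+o_p(\sqrt p/n).\tag{21}$$

*The variance.* Each $\phi_i$ is a sum of at most $Cn$ independent centred vectors $\psi_l$. The sixth-moment assumption and equation (6) give $E|u^T\psi_l|^3=O(n^{-3})$, uniformly over unit vectors $u$. Thus $\Omega=\operatorname{var}(\phi_i)$ has norm $O(1/n)$.

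Since $h-d>K$, the null space of $\zeta$ contains a unit vector $v$ whose block $v_w$ sums to 0 in every subpopulation. In subpopulation $w$, let $f_y$ be the slice probabilities. The between-slice covariance matrix has trace at most $h$, so
$$E\{\|\tilde X\|^2(\tilde J^Tv_w)^2\}\ge\frac14\sum_{y,y'}f_yf_{y'}(v_{wy}-v_{wy'})^2\operatorname{tr}\operatorname{var}(X_w\mid Y_w=y)\ge\frac{\pi_0}4\Big(\frac p\kappa-h\Big)\|v_w\|^2.$$
For large $n$ we have $g(\Sigma_w)\ge I/2$. Also $\|\delta_wv_w\|\le1$, and the two terms in each block of $\Phi_i$ are independent. It follows that $\operatorname{tr}\Omega\ge cp/n$. Since $\Omega$ has order at most $ph$, the quantity $\sigma_n^2=\operatorname{tr}\Omega^2$ has exact order $p/n^2$.

*Normal limit.* Expand $\phi_2^T\Omega\phi_2=\sum_{l,l'}\psi_l^T\Omega\psi_{l'}$, which has mean $\sigma_n^2$. The sum over $l\ne l'$ has variance at most $2\operatorname{tr}\Omega^4=O(p/n^4)=o(\sigma_n^4)$. Each diagonal term has $L^{3/2}$-norm $O(p/n^3)$.

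Independent centred variables $U_l$ satisfy $E|\sum_lU_l|^{3/2}\le2\sum_lE|U_l|^{3/2}$ (von Bahr and Esseen, 1965). The centred diagonal sum is therefore $O_p(pn^{-7/3})$. Hence $\phi_2^T\Omega\phi_2/\sigma_n^2\to1$ in probability.

Given $\phi_2$, the variable $\phi_1^T\phi_2$ is a sum of independent centred terms with total variance $\phi_2^T\Omega\phi_2$. Since $\|\phi_2\|^2=O_p(p/n)$, its Lyapunov ratio is
$$O\{n^{-2}\|\phi_2\|^3(\phi_2^T\Omega\phi_2)^{-3/2}\}=O_p(n^{-1/2}).$$
The Berry–Esseen theorem and equation (21) complete the proof. ∎
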